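\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short convergence proof of the projection neural network for $\ell_1$-regularized logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Logistic regression with an $\ell_1$ penalty can be solved by a projection neural network of Mohammadi, Atashin, and Tamburri, which is Lyapunov stable and converges from every initial value. Existing proofs center an energy at an equilibrium, so they need a separate asymptotic argument to find an equilibrium that the trajectory approaches. This paper gives a proof without that step. A three-line computation shows that the objective plus half the squared distance to any point is nonincreasing, as long as that point is at least as good as the current state. Choosing the best point in the closure of the trajectory gives convergence at once. The proof uses no optimality conditions, no invariance principle, and no integrability estimate, and it places no restriction on the data.
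\end{abstract}

\begin{IEEEkeywords}
logistic regression, projection neural network, proximal gradient flow, Lyapunov stability, global convergence.
\end{IEEEkeywords}

\section{Introduction}
Logistic regression with an $\ell_1$ penalty is a standard way to learn a sparse classifier. Given samples $x_1,\dots,x_n\in\R^d$, labels $y_i\in\{0,1\}$, and $\lambda>0$, the weights are found by solving
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\ F(w):=L(w)+\lambda\|w\|_1,
\end{equation}
where, for a normalizing constant $m>0$,
\begin{equation*}
L(w)=\frac1m\sum_{i=1}^n\Big(\log\big(1+e^{w^Tx_i}\big)-y_iw^Tx_i\Big).
\end{equation*}
Mohammadi et al.\ \cite{source} designed a one-layer projection neural network for \eqref{eq:problem}. Their main theorem states that it is stable in the sense of Lyapunov and globally convergent to an equilibrium.

The network is an instance of the proximal gradient flow, which has been analyzed in several ways. Antipin \cite{antipin} and Bolte \cite{bolte} treated the case in which the non-smooth term is a convex constraint. Abbas and Attouch \cite{abbas} allowed a general convex term and proved convergence for every step size, weakly in Hilbert space. In the present notation, their energy is (see also \cite[eq.~(21)]{csetnek})
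\begin{equation}\label{eq:bregman}
\tfrac12\|w-w^*\|^2+L(w)-L(w^*)-\nabla L(w^*)^T(w-w^*),
\end{equation}
where $w^*$ is an equilibrium. The Lyapunov function in \cite{source} is a constant multiple of \eqref{eq:bregman}. Gokhale et al.\ \cite[Thm.~2]{gokhale} showed that the objective itself is nonincreasing, and obtained convergence to the set of equilibria from LaSalle's principle.

Our proof borrows from this literature. The bound on the one-sided derivative of the penalty appears in \cite[eq.~(11)]{gokhale}. Comparing a proximal step with an arbitrary point is standard in discrete time \cite[Lem.~2.3]{beck}, and Csetnek \cite[Thm.~15]{csetnek} made this comparison with a minimizer in continuous time, under a step size restriction. Energies that add an objective gap to a squared distance from a minimizer are classical; for projection flows they go back, as far as we recall, to \cite{antipin}. Finally, the fact that a convex gradient flow moves toward every point of lower value underlies the theory of self-contracted curves \cite{dls}, which B\"ohm and Daniilidis \cite{bohm} applied to proximal gradient iterations with controlled steps.

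In this paper, we combine these ideas so that the limit of a trajectory can be named before anything is known about equilibria. The theorem is not new. The contributions concern its proof:
\begin{itemize}
\item We derive one differential inequality, valid for an arbitrary center $u\in\R^d$ and arbitrary data, directly from the definition of the network.
\item We obtain both stability and convergence to a single point from it, by making two choices of $u$.
\item The same argument covers the network with a bias term and gives an $O(1/t)$ rate for the objective.
\end{itemize}

Section~\ref{sec:model} recalls the network, and Section~\ref{sec:convergence} proves the theorem. Section~\ref{sec:comparison} compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{The Neurodynamic Model}\label{sec:model}
This section describes the network of \cite{source}, first without and then with a bias term.

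\subsection{Basic Model}
Let $\Omega=[-\lambda,\lambda]^d$, and let $P_\Omega$ be the projection onto $\Omega$, which clips each coordinate to $[-\lambda,\lambda]$. For $\alpha>0$, the network is
\begin{equation}\label{eq:network}
\begin{split}
\frac{dw}{dt}&=\alpha\,v(w),\\
v(w)&:=-\nabla L(w)-P_\Omega\big(w-\nabla L(w)\big).
\end{split}
\end{equation}
The loss is nonnegative, and $0\preceq\nabla^2L\preceq\frac1{4m}\sum_i x_ix_i^T$. Hence $L$ is convex and $v$ is globally Lipschitz. Every initial value therefore determines a unique $C^1$ trajectory $w(t)$, defined for all $t\ge0$.

\subsection{Bias Term}
To include a bias $b$, one replaces $w^Tx_i$ by $w^Tx_i+b$ and adds the equation $db/dt=-\alpha\,\partial L/\partial b$. This is system \eqref{eq:network} in the variable $(w,b)$, with samples $(x_i,1)$ and box $\Omega\times\{0\}$. We return to it in Remark~\ref{rem:bias}.

\section{Convergence Analysis}\label{sec:convergence}
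We fix the terminology, prove one lemma, and then deduce the theorem. Throughout, $\|\cdot\|$ is the Euclidean norm.

\begin{Definition}
An equilibrium of \eqref{eq:network} is a point $w^*$ with $v(w^*)=0$.
\end{Definition}

\begin{Definition}
An equilibrium $w^*$ is Lyapunov stable if each $\epsilon>0$ admits a $\delta>0$ such that $\|w(0)-w^*\|<\delta$ implies $\|w(t)-w^*\|\le\epsilon$ for all $t\ge0$.
\end{Definition}

Write $D^+\phi(t)=\limsup_{h\downarrow0}\big(\phi(t+h)-\phi(t)\big)/h$. Recall from calculus that a continuous function with $D^+\phi\le0$ everywhere is nonincreasing.\footnote{Otherwise $\psi(t)=\phi(t)-\epsilon t$ satisfies $\psi(a)<\psi(b)$ for some $a<b$ and $\epsilon>0$. At the last $c\in[a,b]$ with $\psi(c)\le\psi(a)$, we get $D^+\psi(c)\ge0$, whereas $D^+\psi\le-\epsilon$.} For any $u\in\R^d$, put
\begin{equation*}
E_u(w)=F(w)-F(u)+\tfrac12\|w-u\|^2 .
\end{equation*}
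This function is continuous in $w$, and $E_u(u)=0$.

\begin{Lemma}\label{lem:key}
For every trajectory of \eqref{eq:network}, every $u\in\R^d$, and every $t\ge0$,
\begin{equation}\label{eq:key}
D^+E_u(w(t))\le\alpha\big(F(u)-F(w(t))\big).
\end{equation}
\end{Lemma}

\begin{IEEEproof}
Abbreviate $w=w(t)$, $v=v(w)$, $g=\nabla L(w)$, and $q=P_\Omega(w-g)$, so that $v=-g-q$. The vector $w+v=(w-g)-q$ is the part of $w-g$ removed by clipping. Its $i$th coordinate is positive only if $q_i=\lambda$, and negative only if $q_i=-\lambda$. Thus
\begin{equation*}
\lambda\|w+v\|_1=q^T(w+v).
\end{equation*}
Since $w(t+h)=(1-\alpha h)w+\alpha h(w+v)+o(h)$, the triangle inequality gives
\begin{equation*}
D^+\|w(t)\|_1\le\alpha\big(\|w+v\|_1-\|w\|_1\big).
\end{equation*}
The other terms of $E_u$ are smooth. Therefore,
\begin{align*}
&\alpha^{-1}D^+E_u(w(t))\\
&\quad\le g^Tv+q^T(w+v)-\lambda\|w\|_1+(w-u)^Tv\\
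&\quad= g^T(u-w)+q^Tu-\lambda\|w\|_1-\|v\|^2\\
&\quad\le L(u)-L(w)+\lambda\|u\|_1-\lambda\|w\|_1 .
\end{align*}
The equality uses $v=-g-q$. The last line uses the convexity of $L$ and $|q_i|\le\lambda$.
\end{IEEEproof}

The main theorem of \cite{source} now follows.

\begin{Theorem}\label{thm:main}
Let $\alpha>0$. Every equilibrium of \eqref{eq:network} solves \eqref{eq:problem} and is Lyapunov stable. For every initial value, the trajectory converges to an equilibrium.
\end{Theorem}

\begin{IEEEproof}
Suppose that a point $u$ satisfies $F(u)\le F(w(t))$ for all $t\ge0$. Then $E_u(w(t))$ is nonincreasing by \eqref{eq:key}, so for $0\le s\le t$,
\begin{equation}\label{eq:trap}
\tfrac12\|w(t)-u\|^2\le E_u(w(t))\le E_u(w(s)).
\end{equation}

\emph{Stability.} Let $w^*$ be an equilibrium. On the constant trajectory $w^*$, inequality \eqref{eq:key} says that $F(w^*)\le F(u)$ for all $u$, so $w^*$ solves \eqref{eq:problem}. Hence \eqref{eq:trap} holds on every trajectory with $u=w^*$ and $s=0$. Its right side tends to $0$ as $w(0)\to w^*$, which proves stability.

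\emph{Convergence.} Fix a trajectory, and let $K$ be the closure of $\{w(t):t\ge0\}$. Since $F$ is continuous and $F(w)\ge\lambda\|w\|_1$, it attains its minimum over the closed set $K$ at some point $u$. Then \eqref{eq:trap} holds for this $u$. Because $u\in K$, we can choose $s$ to make $E_u(w(s))$ as small as we wish. Thus $w(t)\to u$. Finally, letting $t\to\infty$ in
\begin{equation*}
w(t+1)-w(t)=\alpha\int_t^{t+1}v(w(s))\,ds
\end{equation*}
gives $v(u)=0$.
\end{IEEEproof}

The next two remarks are by-products and are not needed for the theorem.

\begin{Remark}\label{rem:bias}
Replace the penalty by $\sum_i\lambda_i|w_i|$ with $\lambda_i\ge0$, and $\Omega$ by $\prod_i[-\lambda_i,\lambda_i]$. This covers both the bias term and the case $\lambda=0$. The lemma and the stability argument are unchanged. If $F$ has a minimizer, then \eqref{eq:trap} centered there shows that $K$ is compact, and the convergence argument applies. If $F$ has no minimizer, then there is no equilibrium. So the theorem holds exactly when the problem has a solution.

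The model with a bias has a solution whenever $\lambda>0$ and both labels occur. Indeed, on a sublevel set of $F$, the penalty bounds $w$, and the losses of one sample from each class then bound $b$ from above and below.
\end{Remark}

\begin{Remark}
Applying \eqref{eq:key} at a time $t_0$ with $u=w(t_0)$ gives $D^+F(w(t_0))\le0$, since the quadratic term has derivative zero there. For a minimizer $w^*$, it follows from \eqref{eq:key} that $\alpha t\big(F(w(t))-F(w^*)\big)+E_{w^*}(w(t))$ is nonincreasing. As $E_{w^*}\ge0$,
\begin{equation*}
F(w(t))-F(w^*)\le\frac{E_{w^*}(w(0))}{\alpha t},\qquad t>0.
\end{equation*}
\end{Remark}

\section{Comparison with Earlier Proofs}\label{sec:comparison}
We compare the argument with three existing approaches, in terms of what they require and what they yield.

\paragraph*{The energy \eqref{eq:bregman}}
This is the simplest earlier route to the full theorem that we know of \cite{abbas,source}. Even when specialized to $\R^d$ and shortened accordingly, it has four steps:
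\begin{enumerate}
\item Produce an equilibrium, by taking a minimizer and rewriting its subgradient optimality condition as a fixed-point equation.
\item Show that \eqref{eq:bregman} is nonincreasing, by adding the variational inequalities at $w$ and $w^*$ and using the monotonicity of $\nabla L$.
\item Deduce that the trajectory is bounded, and show that a cluster point is an equilibrium, by LaSalle's principle or the square integrability of the velocity.
\item Pass to a single limit, by centering \eqref{eq:bregman} at that cluster point or by an argument of Opial type.
\end{enumerate}
The last step, left implicit in \cite{source}, matters when \eqref{eq:problem} has several solutions.

Steps 1 and 3 are needed because step 2 requires the center to be an equilibrium. Lemma~\ref{lem:key} replaces step 2, evaluates the projection at one point only, and allows any center. Steps 1 and 3 therefore disappear, and step 4 is the stability estimate \eqref{eq:trap} read a second time. The existence of an equilibrium and the boundedness of trajectories become consequences of the theorem. The cost is a one-sided derivative and the last line of the proof, which checks that the limit is an equilibrium.

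\paragraph*{The objective alone}
The argument of \cite[Thm.~2]{gokhale} corresponds to the center $u=w(t_0)$ and also applies to non-convex losses. It relies on an invariance principle for Dini derivatives, and its conclusion is convergence to the set of equilibria. It does not provide a single limit or the stability of each equilibrium.

\paragraph*{The distance alone}
When $w\mapsto w+v(w)$ is nonexpansive, $\|w-w^*\|^2$ is already a Lyapunov function. The resulting theorem \cite[Thm.~11]{csetnek} requires $\nabla L$ to have a Lipschitz constant below $2$. This restricts the data, and the choice of $\alpha$ cannot help, since it only rescales time.

\section{Conclusion}\label{sec:conclusion}
This paper derived the stability and global convergence of the projection neural network for $\ell_1$-regularized logistic regression from the single inequality \eqref{eq:key}. Centering it at an equilibrium gives stability, and centering it at the best point in the closure of a trajectory gives convergence.

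The proof used only that the loss is convex, bounded below, and has a Lipschitz gradient. It therefore applies unchanged to the corresponding network for the Lasso, one of the extensions suggested in \cite{source}.

\end{document}
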